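# First-Order Capacity of the Vector Gaussian Parallel Relay Network with a Full-Rank Second Hop at High Relay Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian network in which a multi-antenna source reaches a multi-antenna destination through two single-antenna relays. Amplify-and-Forward (AF) and Compress-and-Forward (CF) are known to approach the broadcast cut-set bound as the relay powers grow, provided that the second hop has full rank. We determine how the capacity itself approaches this bound. For every fixed network with a full-rank second hop and non-orthogonal first hop vectors, we find the gap to within a factor $1+o(1)$ as both relay powers tend to infinity. If waterfilling uses two streams and the ratio of the relay SNRs lies in an explicit interval, the gap is asymptotic to $2\cot\varphi_g/((1+\cos\varphi_h)\mathsf{SNR}_{geo})$ nats. Here $\varphi_g,\varphi_h$ are the angles between the channel vectors of the two hops, and $\mathsf{SNR}_{geo}$ is the geometric mean of the relay SNRs. In this case AF and CF need more relay power for the same gap, by a factor that grows at least linearly with the source power. In the scheme that attains the gap, each relay decodes a dirty paper layer and forwards its analog observation modulo a codebook. The converse holds for arbitrary codes and relaying functions. It rests on an uncertainty relation that limits how well the two relays can separately estimate a codeword of a capacity-approaching code.

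## I. Introduction

The parallel relay network of Schein [2] is the smallest network in which several relays must decide what to forward. Its Gaussian capacity is known to within a constant number of bits [3]. If the first hop consists of noiseless links, the capacity is known for ranges of link rates [4], [5]. If the second hop consists of noiseless links, the input is Gaussian, and the relays do not know the codebook, then compression is optimal [6], [7].

Converses are harder when the relays hear noisy signals and can exploit the codebook. Wu, Barnes and Özgür [8] showed that a single Gaussian relay cannot reach the broadcast cut through a link of finite rate. Their bound was rederived in [9], [10] and extended to two relays in [11]. The recent bound of [12] coincides with that of [11] in the Gaussian case. These Gaussian bounds concern a scalar source, and their distance from the cut does not match that of the known schemes, even to first order.

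Kim and Chung [1] introduced the vector version of the network. They gave conditions under which Decode-and-Forward (DF) is optimal. They also proved that CF, and AF with a full-rank second hop, converge to the broadcast cut $C_{BC}$ at high relay power. A common limit does not rank these schemes, and it does not tell us whether a much better scheme exists. For that one needs the leading term of $C_{BC}-C$, where $C$ is the capacity.

We find this term whenever the second hop has full rank and the first hop vectors are not orthogonal (Theorem 3). With two source streams and relay SNRs that satisfy the balance condition (6), the answer is

$$C=C_{BC}-\frac{2\cot\varphi_g+o(1)}{(1+\cos\varphi_h)\,\mathsf{SNR}_{geo}}.\tag{1}$$

The coefficient does not depend on the source power, whereas those of AF and CF grow with it.

The achievable scheme combines known tools. The source uses Marton coding [13], which in Gaussian form is dirty paper coding, so that each relay can decode one layer. Related forms of partial decoding appear in [6], [14]. The relays use analog modulo modulation, an idea from [15], [16] that is also a form of hybrid coding [17].

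The main contribution is the converse. We measure what each relay does not know about the codeword by a log-determinant of its posterior covariance. We prove that these two measures obey a sharp product inequality for every code that approaches $C_{BC}$, and that they bound the loss at the relays from below. The first step uses the noise correlation argument of Sato [18], with a correlation matrix that adapts to the relays' posteriors. The second uses optimal transport, which was applied to relay converses in [9], in the sharp form due to Fathi [19].

Section II gives the model. Section III proves the upper bound, and Section IV gives the matching scheme. Sections V and VI compare it with AF and CF, and Section VII concludes. The two main lemmas are proved in the appendices.

## II. System Model

We use the model of [1]:

$$y_{r1}=\mathbf g_1\mathbf x_s+n_{r1},\qquad y_{r2}=\mathbf g_2\mathbf x_s+n_{r2},\qquad \mathbf y_d=\mathbf h_1x_{r1}+\mathbf h_2x_{r2}+\mathbf n_d .$$

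All noise components are independent $\mathcal{CN}(0,1)$. The matrix $\mathbf G$ has rows $\mathbf g_i$, and $\mathbf H$ has columns $\mathbf h_i$. The angles $\varphi_g,\varphi_h\in[0,\pi/2]$ are given by $\cos\varphi_g=|\mathbf g_1\mathbf g_2^\dagger|/(\|\mathbf g_1\|\|\mathbf g_2\|)$ and $\cos\varphi_h=|\mathbf h_1^\dagger\mathbf h_2|/(\|\mathbf h_1\|\|\mathbf h_2\|)$. Logarithms are natural.

**Definition 1.** A code of length $n$ consists of an encoder, two strictly causal relaying functions and a decoder. Its powers, averaged over time, messages and noise, are at most $P_s,P_{r1},P_{r2}$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

We fix $\mathbf G$, $\mathbf H$ and $P_s>0$, and assume throughout that

$$\mathbf h_1,\mathbf h_2\text{ are linearly independent},\qquad \mathbf g_1\mathbf g_2^\dagger\neq0 .\tag{2}$$

If $\mathbf g_1\mathbf g_2^\dagger=0$, the first hop splits into parallel channels, and DF reaches the broadcast cut at finite relay power.

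We use the following notation.

- $C_{BC}=\max_{\operatorname{tr}\mathbf Q\le P_s}\log\det(\mathbf I+\mathbf{GQG}^\dagger)=\log\det\Sigma$, where $\Sigma=\mathbf I+\mathbf{GQ}^{opt}\mathbf G^\dagger$.
- By waterfilling, $\Sigma$ is obtained from $\mathbf{GG}^\dagger$ by replacing each eigenvalue $\lambda$ with $\max(\nu\lambda,1)$, where $\nu$ is the water level. Hence (2) gives $\Sigma_{12}\ne0$. We rotate the phase of $y_{r2}$ so that $\Sigma_{12}>0$.
- $\mathbf W=\mathbf I-\Sigma^{-1}\succeq0$ and $w=W_{12}=\Sigma_{12}/\det\Sigma>0$.
- $\Sigma_{1|2}=\det\Sigma/\Sigma_{22}$ and $\Sigma_{2|1}=\det\Sigma/\Sigma_{11}$, and likewise for other $2\times2$ matrices.
- $P_i=P_{ri}\|\mathbf h_i\|^2$, $\mathsf{SNR}_{geo}=\sqrt{P_1P_2}$ and $c=\cos\varphi_h<1$.

Rescale and rotate the relay inputs so that $\|\mathbf h_i\|=1$ and $\mathbf h_1^\dagger\mathbf h_2=c$. Zero forcing at the destination loses no information. Writing a block as $m=2n$ real coordinates, scaled by $\sqrt2$, we obtain

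$$Y_i=S_i+N_i,\qquad X_i=f_i(Y_i),\qquad V_i=X_i+Z_i,\qquad i=1,2,$$

with all vectors in $\mathbb R^m$. Here $S_i$ represents $\mathbf g_i\mathbf x_s^n$, the $N_i$ are independent standard Gaussian vectors, and $\mathbb E|X_i|^2\le mP_i$. The noise $Z=(Z_1,Z_2)$ has covariance $\Theta\otimes\mathbf I$, where

$$\Theta=\frac1{1-c^2}\begin{bmatrix}1&-c\\-c&1\end{bmatrix}.$$

Let $\gamma=\mathcal N(0,\Sigma\otimes\mathbf I)$. Optimality of $\mathbf Q^{opt}$ gives $\operatorname{tr}(\Sigma^{-1}\mathbf{GQG}^\dagger)\le\operatorname{tr}\mathbf W$ for every feasible $\mathbf Q$. Therefore every code satisfies

$$I(S;Y)+D(P_Y\|\gamma)=\mathbb E\,D(\mathcal N(S,\mathbf I)\|\gamma)\le\tfrac m2C_{BC}.\tag{3}$$

**Definition 2.** Put

$$\beta=w\sqrt{\det\Sigma},\qquad \beta_1=\frac{w^2\Sigma_{1|2}}{W_{22}},\qquad \beta_2=\frac{w^2\Sigma_{2|1}}{W_{11}},$$

and let $\mathcal P=\{b\in\mathbb R^2:b_1\ge\beta_1,\ b_2\ge\beta_2,\ b_1b_2\ge\beta^2\}$. The *first-order gap* is

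$$\Gamma=\min_{b\in\mathcal P}q\Big(\sqrt{b_1/P_1},\sqrt{b_2/P_2}\Big),\qquad q(u)=u^T\Theta u=\frac{2u_1u_2}{1+c}+\frac{(u_1-u_2)^2}{1-c^2}.\tag{4}$$

**Remark 1.** The gap $\Gamma$ has order $1/\min(P_1,P_2)$. By (4),

$$\Gamma\ge\Gamma_0:=\frac{2\beta}{(1+\cos\varphi_h)\,\mathsf{SNR}_{geo}},\tag{5}$$

with equality if and only if

$$\beta_1/\beta\le\sqrt{P_1/P_2}\le\beta/\beta_2 .\tag{6}$$

Since $\beta_1\beta_2<\beta^2$, this interval has nonempty interior. Condition (6) holds for symmetric networks, meaning $\|\mathbf g_1\|=\|\mathbf g_2\|$ and $P_1=P_2$. If waterfilling uses two streams, then $\Sigma=\nu\mathbf{GG}^\dagger$ and $\beta=\cot\varphi_g$. In that case the interval grows to $(0,\infty)$ as $P_s\to\infty$.

The set $\mathcal P$ combines one set for each hop:

$$\mathcal M=\{\mu:0<\mu_i\le W_{ii},\ \mu_1\mu_2\ge w^2\},\qquad \mathcal X=\{x:x_1\ge\Sigma_{1|2},\ x_2\ge\Sigma_{2|1},\ x_1x_2\ge\det\Sigma\}.$$

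If $\mu\in\mathcal M$ and $x\in\mathcal X$, then $(\mu_1x_1,\mu_2x_2)\in\mathcal P$.

## III. Capacity Upper Bound

**Theorem 1 (Upper bound).** *Under (2), $C\le C_{BC}-(1-o(1))\Gamma$ as $\min(P_1,P_2)\to\infty$.*

We argue along sequences of codes indexed by $k$, and we suppress the index. A *null sequence* is a positive sequence that tends to zero, and $o(m)$ means $m\cdot o(1)$ as $k\to\infty$. Constants in $O(\cdot)$ depend only on $\Sigma$.

### A. What the Relays Cannot Know

Call a sequence of finitely supported inputs $S\in\mathbb R^{2m}$ *good* if it satisfies (3) and $I(S;Y)\ge\frac m2C_{BC}-o(m)$. Then $D(P_Y\|\gamma)=o(m)$. Talagrand's inequality, stated as (T1) in Appendix A, gives

$$\mathbb E\,Y_i\cdot Y_j=m\Sigma_{ij}+o(m).\tag{7}$$

A relay may be just short of decoding some layer of the code. To remove this discontinuity we add a weak side observation, a device familiar from Bayesian inference [20]. Let $\Omega_t$ be $tS$ plus an independent standard Brownian motion at time $t$. Put $\xi_1=wS_2-S_1$ and $\xi_2=wS_1-S_2$. For an observation $\mathcal F$ of $S$, define

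$$M_i(\mathcal F)=w^2\mathbf I+\operatorname{Cov}(\xi_i|\mathcal F),\qquad \ell_i(\mathcal F)=\frac1m\mathbb E\log\det M_i(\mathcal F),$$

and $\operatorname{mmse}(S|\mathcal F)=\mathbb E|S-\mathbb E[S|\mathcal F]|^2$. Both $\ell_i$ and $\operatorname{mmse}/m$ are uniformly bounded. Neither can decrease when $\mathcal F$ is degraded, by the law of total covariance and the concavity of $\log\det$.

**Lemma 1.** *Every good sequence has a subsequence, and a null sequence $\epsilon$, with the following property. For $i=1,2$ and every null sequence $t\ge\epsilon$, both $\ell_i(Y_i,\Omega_t)$ and $\operatorname{mmse}(S|Y_i,\Omega_t)/m$ converge, and their limits do not depend on $t$.*

*Proof.* Let $\psi_k(t)$ be any of these four bounded nonincreasing functions. Pass to a subsequence along which $\psi_k(1/j)$ converges for every integer $j\ge1$, for all four. The limits increase with $j$ to some $\psi^*$. Take $\epsilon=1/j(k)$, with $j(k)\to\infty$ so slowly that $\psi_k(\epsilon)\to\psi^*$. For a null sequence $t\ge\epsilon$ and a fixed $j$, we eventually have $\psi_k(1/j)\le\psi_k(t)\le\psi_k(\epsilon)$. Hence $\psi_k(t)\to\psi^*$. ∎

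Along this subsequence, define the *uncertainty* of relay $i$ by

$$\mu_i=\exp\lim_k\ell_i(Y_i,\Omega_\epsilon).$$

The definition alone gives only $\mu_1\mu_2\ge w^4$. The next lemma improves this to the best possible bound.

**Lemma 2 (Uncertainty relation).** *For every good sequence, $\mu_i\le W_{ii}$ and $\mu_1\mu_2\ge w^2$. That is, $\mu\in\mathcal M$.*

*Proof.* See Appendix B. ∎

### B. The Loss at the Relays

**Lemma 3 (Price of finite resolution).** *Let $S$ be finitely supported and satisfy (3). Let $V_1,V_2$ be produced from $Y_1,Y_2$ by arbitrary independent channels with $I(Y_i;V_i)<\infty$, and put*

$$d_i=\exp\big(-2I(Y_i;V_i|S)/m\big).$$

*If $I(S;V_1,V_2)\ge\frac m2(C_{BC}-\Delta)$ for a null sequence $\Delta$, then the inputs are good, and along the subsequence of Lemma 1,*

$$\mu_1d_1+\mu_2d_2\le(1+o(1))\Delta .$$

*Proof.* See Appendix C. ∎

### C. Proof of Theorem 1

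We first replace the second hop by a stronger one with independent noises. Let $\mathcal Z=\{z\ge0:\operatorname{diag}(z)\preceq\Theta\}$. We claim that

$$\max_{z\in\mathcal Z}\ \inf_{b\in\mathcal P}\ \sum_i\frac{b_iz_i}{P_i}\ge\Gamma .\tag{8}$$

Both sets are convex, $\mathcal Z$ is compact, and the objective is bilinear. By the minimax theorem it suffices to find a suitable $z$ for each $b$. Put $u_i=\sqrt{b_i/P_i}$.

If $u_1\ge cu_2$ and $u_2\ge cu_1$, take $z_1=(1-cu_2/u_1)/(1-c^2)$ and $z_2=(1-cu_1/u_2)/(1-c^2)$. Then

$$\Theta-\operatorname{diag}(z)=\frac c{1-c^2}\begin{bmatrix}u_2/u_1&-1\\-1&u_1/u_2\end{bmatrix}\succeq0,\qquad \sum_iz_iu_i^2=q(u)\ge\Gamma .$$

If $u_2<cu_1$, take $z=(1,0)\in\mathcal Z$. The objective equals $u_1^2=q(u_1,cu_1)$, which is at least $\Gamma$ because increasing $b_2$ keeps $b$ in $\mathcal P$. The remaining case is symmetric, so (8) holds.

Suppose now that the theorem fails. By Fano's inequality, there are $\theta\in(0,1)$, powers with $\min(P_1,P_2)\to\infty$, and codes such that

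$$I(S;V)\ge\tfrac m2(C_{BC}-\Delta),\qquad \Delta=(1-\theta)\Gamma .$$

Take the maximizer in (8) and mix it, with vanishing weight, with $(\frac12,\frac12)\in\mathcal Z$. This makes $z_1,z_2>0$ at the cost of a factor $1-o(1)$ in (8). Replace the noise covariance $\Theta$ by $\operatorname{diag}(z)$. The original output is a degraded version of the new one, so the bound on $I(S;V)$ persists. Lemma 3 now applies.

Put $x_i=d_i(1+P_i/z_i)$. The relay power constraints and (7) give

$$I(S;V_i)=I(Y_i;V_i)-I(Y_i;V_i|S)\le\tfrac m2\log x_i,\qquad I(S;V_i)\le I(S;Y_i)\le\tfrac m2\log\Sigma_{ii}+o(m).$$

Since $V_1$ and $V_2$ are independent given $S$, we have $I(S;V)\le I(S;V_1)+I(S;V_2)$. These inequalities show that $(1+o(1))x\in\mathcal X$. By Lemma 2, $(1+o(1))(\mu_1x_1,\mu_2x_2)\in\mathcal P$. Lemma 3 and (8) then give

$$(1+o(1))\Delta\ge\sum_i\mu_id_i=\sum_i\frac{\mu_ix_iz_i}{P_i+z_i}\ge(1-o(1))\Gamma ,$$

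which is a contradiction. ∎

## IV. Decode-and-Modulo-Forward (DMF)

In this scheme each relay decodes one layer of the source signal. It forwards its whole observation, together with a short hash of the decoded layer. The relays work with a delay of one block, which has no effect on the rate over many blocks.

By the *Gram matrix* of vectors in $\mathbb R^m$ we mean their matrix of inner products divided by $m$. Vectors are *typical* if their Gram matrix is close to a prescribed covariance.

### A. The Second Hop: Analog Forwarding Modulo a Codebook

For gains $a_1,a_2>0$, put $\mathbf A=\operatorname{diag}(a_1,a_2)$, $\mathbf D=\mathbf A^{-1}\Theta\mathbf A^{-1}$ and $\Psi=\mathbf A(\Sigma+\mathbf D)\mathbf A$.

**Lemma 4.** *Suppose that the Gram matrix of $(Y_1,Y_2)$ tends to $\Sigma$ in probability, and that relay $i$ holds an index $j_i$ with $e^{n\delta_i}$ possible values, which may depend on $Y_i$. If*

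$$e^{\delta_1}\Psi_{1|2}<P_1,\qquad e^{\delta_2}\Psi_{2|1}<P_2,\qquad e^{\delta_1+\delta_2}\det\Psi<P_1P_2,\tag{9}$$

*then the destination can recover $j_1$, $j_2$ and $\tilde Y=Y+\mathbf A^{-1}Z$ with probability tending to one.*

*Proof.* For each relay $i$ and each index value, draw an independent Poisson point process in $\mathbb R^m$. Choose its intensity so that a ball of radius $\sqrt{mP_i}$ contains $m$ points on average. This intensity is $(2\pi eP_i)^{-n}e^{o(n)}$.

Relay $i$ finds the point $Q_i$ of process $j_i$ that is nearest to $a_iY_i$, and sends $X_i=a_iY_i-Q_i$. It sends zero instead if $|X_i|^2>mP_i$, which has probability $e^{-m}$. Outside these events $V+Q=\mathbf AY+Z$, whose Gram matrix tends to $\Psi$.

The destination looks for the unique pair of points, one from a process of each relay, whose sum with $V$ is typical for $\Psi$. The typical set has volume at most $((2\pi e)^2\det\Psi)^ne^{n\theta}$, where $\theta\to0$ with the typicality tolerance. Its sections with the second vector fixed have volume at most $(2\pi e\Psi_{1|2})^ne^{n\theta}$, and symmetrically. These bounds hold because the corresponding Gaussian densities are at least their reciprocals on the typical set.

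Given $Y$, $Z$, the indices and $Q$, the unused points form independent Poisson processes with at most the original intensities. The expected number of false pairs is therefore at most

$$e^{n\theta+o(n)}\left[\Big(\frac{e^{\delta_1}\Psi_{1|2}}{P_1}\Big)^n+\Big(\frac{e^{\delta_2}\Psi_{2|1}}{P_2}\Big)^n+\Big(\frac{e^{\delta_1+\delta_2}\det\Psi}{P_1P_2}\Big)^n\right].$$

By (9), this tends to zero for small $\theta$. The true pair reveals $j_1$, $j_2$ and $\tilde Y=\mathbf A^{-1}(V+Q)$. ∎

### B. The First Hop: Two Dirty Paper Layers

**Theorem 2 (Achievable rate by DMF).** *Assume (2). Let $s_1,s_2\ge0$ satisfy $\mathbf W_s:=\mathbf W-\operatorname{diag}(s)\succeq0$. Let $a_1,a_2>0$ satisfy (9) with $\delta_i=\log(1+s_iD_{ii})$. Then*

$$C\ge R_{DMF}:=C_{BC}-\log\frac{\det(\mathbf I+\mathbf D)}{\det(\mathbf I+(\mathbf I-\mathbf W_s)\mathbf D)}\ge C_{BC}-\operatorname{tr}(\mathbf W_s\mathbf D).$$

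*Proof.* We first specify single-letter real variables. Their mutual informations are counted per complex symbol, that is, doubled.

Let $y\sim\mathcal N(0,\Sigma)$, and let $u_i$ be $\sqrt{s_i}\,y_i$ plus independent unit noise. Then $\mathbb E[y|u]=\mathbf Lu$ for some matrix $\mathbf L$, and

$$\operatorname{Cov}(y|u)=(\mathbf I-\mathbf W_s)^{-1}=:\mathbf I+\mathbf K_0,\qquad \mathbf K_0\succeq0 .$$

We can therefore write $y$ as $\mathbf Lu+u_0$ plus white unit noise, where $u$, $u_0\sim\mathcal N(0,\mathbf K_0)$ and the noise are independent. The signal $\mathbf Lu+u_0$ has covariance $\mathbf{GQ}^{opt}\mathbf G^\dagger$. The source can produce it through the pseudoinverse of $\mathbf G$, with power at most $P_s$.

Let $\tilde y$ be $y$ plus independent noise of covariance $\mathbf D$. The Markov chain $u_1-y_1-y_2-u_2$ and a direct computation give

$$I(u_1;y_1)+I(u_2;y_2)-I(u_1;u_2)=I(u;y)=C_{BC}-\log\det(\mathbf I+\mathbf K_0),\tag{10}$$

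$$I(u_i;y_i)-I(u_i;\tilde y_i)=\log\Big(1+\frac{s_i\Sigma_{ii}D_{ii}}{\Sigma_{ii}+D_{ii}}\Big)\le\delta_i .\tag{11}$$

*Codebooks.* For $i=1,2$, draw an i.i.d. Gaussian codebook for $u_i$ at a rate just below $I(u_i;y_i)$. Omit it if $s_i=0$. When both are present, divide the second into bins, each of rate just above $I(u_1;u_2)$. Draw a codebook for $u_0$, unless $\mathbf K_0=0$, at a rate just below

$$R_0=\log\det(\mathbf I+\mathbf K_0+\mathbf D)-\log\det(\mathbf I+\mathbf D).$$

*Encoding.* The message selects a word $U_1$, a bin, and a word $U_0$. The source takes the first word $U_2$ of the bin that is typical with $U_1$. Such a word exists with high probability by the covering lemma [21]. The source sends $S=\mathbf LU+U_0$, scaled down if needed to meet the power constraint. The scale factor tends to one in probability, so it affects no typicality test.

*Relaying.* Relay $i$ decodes $U_i$ by typicality with $Y_i$, which succeeds by the packing lemma [21]. The lemma also covers the unused words of the selected bin, because rejection by the encoder multiplies their densities by at most two. The relay computes a random hash of the index of $U_i$, of rate $\delta_i$, and applies Lemma 4.

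*Decoding.* The destination obtains $\tilde Y$ and both hashes. By (11) and the packing lemma, $\tilde Y_i$ and hash $i$ determine $U_i$. The destination subtracts $\mathbf LU$ from $\tilde Y$ and decodes $U_0$.

The total rate approaches the sum of (10) and $R_0$, which equals $R_{DMF}$. Finally, $t\mapsto\log\det(\mathbf I+\mathbf K_0+t\mathbf D)-\log\det(\mathbf I+t\mathbf D)$ is convex and has slope $-\operatorname{tr}(\mathbf W_s\mathbf D)$ at zero. This gives the last inequality of the theorem. ∎

### C. First-Order Optimality of DMF

**Theorem 3 (First-order capacity).** *Under (2), as $\min(P_1,P_2)\to\infty$,*

$$C=C_{BC}-(1+o(1))\,\Gamma .$$

*In particular, (1) holds if waterfilling uses two streams and the powers satisfy (6).*

*Proof.* By Theorem 1 we need only achievability. Let $b$ attain (4). Choose $\mu_1$ with

$$\max\Big(\frac{w^2}{W_{22}},\frac{w^2\Sigma_{2|1}}{b_2}\Big)\le\mu_1\le\min\Big(W_{11},\frac{b_1}{\Sigma_{1|2}}\Big).$$

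This is possible because $\mathbf W\succeq0$, $b\in\mathcal P$ and $\Sigma_{1|2}\Sigma_{2|1}\le\det\Sigma$. Put $\mu_2=w^2/\mu_1$ and $x_i=b_i/\mu_i$. Then $\mu\in\mathcal M$ and $x\in\mathcal X$.

Fix $\theta\in(0,1)$, and set $s_i=W_{ii}-\mu_i$ and $a_i^2=(1-\theta)P_i/x_i$. The matrix $\mathbf W_s$ is the outer product of $(\sqrt{\mu_1},\sqrt{\mu_2})$ with itself. Hence

$$\operatorname{tr}(\mathbf W_s\mathbf D)=q\big(\sqrt{\mu_1}/a_1,\sqrt{\mu_2}/a_2\big)=\Gamma/(1-\theta).$$

Since $\Gamma\to0$ and the $\mu_i$ are bounded below, both gains tend to infinity. So $\mathbf D\to0$ and $\delta_i\to0$. As $x\in\mathcal X$, the conditions (9) hold for large powers. Apply Theorem 2 and let $\theta\to0$. Formula (1) follows from Remark 1. ∎

**Remark 2.** The hash rates tend to zero, yet the decoded layers change the first-order loss from $\operatorname{tr}(\mathbf{WD})$ to $\operatorname{tr}(\mathbf W_s\mathbf D)$. Separate decoding lowers the diagonal of $\mathbf W$ until the matrix is singular, and it leaves the entry $w$ unchanged. Lemma 2 says that no code can go further.

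## V. Comparison with AF and CF

The capacity is nondecreasing in the relay powers, so Theorem 3 implies that $C<C_{BC}$ at all finite powers. The DF rate of [1] saturates at finite relay power, and it therefore keeps a fixed gap.

Let $R_{AF}$ and $R_{CF}$ be the optimized rates of [1, Secs. V and VI]. Put $\chi=\sqrt{W_{11}W_{22}}/w$. Then $\chi=1$ if waterfilling uses one stream, and $\chi>1$ if it uses two. In the latter case $\chi$ grows linearly as $P_s\to\infty$.

**Theorem 4 (First-order loss of AF and CF).** *Under (2), as $\min(P_1,P_2)\to\infty$,*

$$C_{BC}-R_{CF}\ge(1-o(1))\,\chi\cot\frac{\varphi_h}2\;\Gamma_0,\qquad C_{BC}-R_{AF}\ge(1-o(1))\,\frac{\chi-c}{1-c}\sqrt{1+\beta^2}\;\Gamma_0 .$$

*Both bounds are asymptotic equalities for symmetric networks.*

*Proof.* Both rates have the form $\log\det(\mathbf I+\mathbf K+\mathbf D)-\log\det(\mathbf I+\mathbf D)$ with $\mathbf K=\mathbf{GQG}^\dagger$. For CF, $\mathbf D$ is the diagonal covariance of the quantization noise. For AF, $\mathbf D=\mathbf A^{-1}\Theta(\mathbf A^\dagger)^{-1}$, and by continuity we may take the gains to be nonzero. In both cases $\mathbf D\succeq(1-c)\operatorname{diag}(D_{11},D_{22})$.

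We may assume that the rate tends to $C_{BC}$. Strict concavity of $\log\det$ then forces $\mathbf I+\mathbf K\to\Sigma$. Also $\mathbf D\to0$, because $W_{ii}>0$ means that a fixed amount of noise on either observation costs a fixed rate. Expanding to first order, the gap is at least $(1-o(1))\operatorname{tr}(\mathbf{WD})$.

For CF, the sum constraint of [1, Thm. 7] reads

$$\frac{\det(\mathbf I+\mathbf K+\mathbf D)}{D_{11}D_{22}}\le1+P_1+P_2+(1-c^2)P_1P_2 .$$

Combining it with $\operatorname{tr}(\mathbf{WD})\ge2\chi w\sqrt{D_{11}D_{22}}$ gives the first bound.

For AF, the power constraints give $D_{ii}\ge(1+K_{ii})/((1-c^2)P_i)$, and $|D_{12}|=c\sqrt{D_{11}D_{22}}$. Thus $\operatorname{tr}(\mathbf{WD})\ge2(\chi-c)w\sqrt{D_{11}D_{22}}$. The identity $\Sigma_{11}\Sigma_{22}=(1+\beta^2)\det\Sigma$ gives the second bound.

In a symmetric network, take $\mathbf Q^{opt}$ and the smallest feasible $D_{11}=D_{22}$, with positive gains for AF. The individual CF constraints are then inactive for large powers, since $\Sigma_{1|2}<\sqrt{\det\Sigma}$. Every step above is asymptotically tight. ∎

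Under (6) we have $\Gamma=\Gamma_0$. In that range AF is never optimal to first order. CF can be optimal only if the source uses one stream and $\mathbf h_1,\mathbf h_2$ are orthogonal.

## VI. Numerical Results

We take the first hop used in [1, Sec. VII],

$$\mathbf G=\frac1{\sqrt{29}}\begin{bmatrix}5&2\\2&5\end{bmatrix},\qquad \varphi_g\approx46.4^\circ,$$

with $P_1=P_2=P$. Both source powers below activate two streams, so $\beta=20/21$. The table lists $\lim_{P\to\infty}P\,(C_{BC}-R)$ in nats. The numbers in parentheses give the extra relay power that a scheme needs, asymptotically, to match the gap of the capacity.

| $P_s$ | $\varphi_h$ | Capacity and DMF | CF | AF |
|---|---|---|---|---|
| 10 dB | $90^\circ$ | 1.905 | 7.24 (5.8 dB) | 10.0 (7.2 dB) |
| 10 dB | $46.4^\circ$ | 1.127 | 10.0 (9.5 dB) | 15.6 (11.4 dB) |
| 20 dB | $90^\circ$ | 1.905 | 72.4 (15.8 dB) | 100 (17.2 dB) |
| 20 dB | $46.4^\circ$ | 1.127 | 100 (19.5 dB) | 187 (22.2 dB) |

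Reducing $\varphi_h$ hurts AF and CF in these examples, but it raises the capacity at high relay power. The achievable side also converges quickly. In the second row at $P=30$ dB, the choice $s_i=W_{ii}-w$, $a_i^2=198$ satisfies (9), and Theorem 2 gives a gap of at most $1.14/P$.

## VII. Conclusion

We have found the leading term of the gap between the capacity and the broadcast cut, for all networks with a full-rank second hop and non-orthogonal first hop vectors. It is attained by partial decoding combined with analog modulo forwarding. The converse shows that the two relays' uncertainties about a capacity-approaching codeword cannot both be small.

The result is asymptotic. It does not give the exact capacity at finite relay power, and the converse gives no rate for the $o(1)$ term. A rank-one second hop is not covered.

## Appendix A: Preliminaries

We use four published results, along with their conditional versions. The symbol $Z_0$ denotes a fresh standard Gaussian vector at each use. For $X\in\mathbb R^m$, write $\mathsf{EP}(X|\mathcal F)=e^{2h(X|\mathcal F)/m}/(2\pi e)$.

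**(T1)** Talagrand [22]: any $X$ can be coupled with a standard Gaussian vector $X^*$ so that $\mathbb E|X-X^*|^2\le2D(P_X\|\mathcal N(0,\mathbf I))$. When this is applied given $\mathcal F$, the vector $X^*$ is independent of $\mathcal F$.

**(T2)** Fathi [19, Thm. 1.1 and eq. (2)]: centered vectors $X,X'$ with finite second moments and finite entropies have a coupling with $\mathbb E\,X\cdot X'\ge h(X)+h(X')-m\log2\pi$. Optimizing over a scaling of $X$, and using Jensen's inequality, we get a coupling given $\mathcal F$ such that

$$\mathbb E\,(X-\mathbb E[X|\mathcal F])\cdot(X'-\mathbb E[X'|\mathcal F])\ge m\sqrt{\mathsf{EP}(X|\mathcal F)\,\mathsf{EP}(X'|\mathcal F)} .$$

**(T3)** Guo, Shamai and Verdú [23]: the derivative in $t$ of $I(X;\sqrt tX+Z_0|\mathcal F)$ is half the mmse of $X$ given $\mathcal F$ and this observation. In particular, this mutual information is concave in $t$ and at most $\frac t2\mathbb E|X|^2$.

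**(T4)** Powers and Størmer [24]: $\|\Phi-\bar\Phi\|_F^2\le\|\Phi^2-\bar\Phi^2\|_1$ for positive semidefinite matrices, where $\|\cdot\|_1$ is the trace norm.

Both proofs split the relay noise. For a null sequence $\eta$, write

$$T_i=S_i+\sqrt{1-\eta}\,N_i^\circ,\qquad Y_i=T_i+\sqrt\eta\,B_i,$$

where $N_i^\circ,B_i$ are independent standard Gaussian vectors. Put

$$\Omega=\Omega_\epsilon,\qquad \mathcal Y_i=(Y_i,\Omega),\qquad \mathcal F_i=(T_i,\Omega),\qquad \Phi_i=M_i(\mathcal F_i)^{-1/2}.$$

As an observation of $S$, the vector $T_i$ is equivalent to $Y_i$ together with an independent observation of $S_i$ at SNR $\eta/(1-\eta)$. So $\mathcal F_i$ lies between $\mathcal Y_i$ and $(Y_i,\Omega_{\epsilon+\eta/(1-\eta)})$ in the degradation order. Lemma 1 and (T3) give

$$\ell_i(\mathcal F_i)\to\log\mu_i,\qquad I(S;T_i|\mathcal Y_i)=O(\eta m),\qquad \|\Phi_i\|\le1/w .\tag{12}$$

## Appendix B: Proof of Lemma 2

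The vector $N_1-(\Sigma^{-1}Y)_1=W_{11}Y_1+\xi_1+wN_2$ has conditional covariance $M_1(\mathcal Y_1)$ given $\mathcal Y_1$. By (7), its second moment is $mW_{11}+o(m)$. Concavity of $\log\det$ gives $\mu_1\le W_{11}$. In the same way, $\mu_2\le W_{22}$.

For the product bound, note that

$$\mathbb E[-\log\gamma(Y)]-h(Y|\Omega)=D(P_Y\|\gamma)+I(Y;\Omega)\le m\zeta$$

for some null sequence $\zeta$. Take $\eta=\zeta^{1/4}$, and put $\kappa=\Phi_1\Phi_2$. The eigenvalues of $\kappa$ are positive. The arithmetic-geometric mean inequality, Jensen's inequality and (12) give

$$\mathbb E\operatorname{tr}\kappa\ge m/\sqrt{\mu_1\mu_2}-o(m).$$

It therefore suffices to prove that

$$w\,\mathbb E\operatorname{tr}\kappa\le m+o(m).\tag{13}$$

**Step 1: Adaptive noise correlation.** For $0\le\tau\le\eta^2$, define a law $\mathbb P_\tau$ as follows. The law of $(S,T,\Omega)$ is unchanged. Given these variables, $B=(B_1,B_2)$ is centered Gaussian with covariance

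$$\mathbf C_\tau=\begin{bmatrix}\mathbf I&\tau\kappa\\\tau\kappa^T&\mathbf I\end{bmatrix},$$

and $Y=T+\sqrt\eta B$. For each single $i$, the law of $(S,T,\Omega,Y_i)$ does not depend on $\tau$. Moreover,

$$D(\mathbb P_\tau\|\mathbb P_0)=-\tfrac12\mathbb E\log\det\mathbf C_\tau=O(\tau^2m).\tag{14}$$

Let $h_\tau$ denote $h(Y|\Omega)$ under $\mathbb P_\tau$. The cross term in $-\log\gamma(y)$ is $-w\,y_1\cdot y_2$, so

$$h_\tau\le\mathbb E_\tau[-\log\gamma(Y)]\le h_0+m\zeta-w\eta\tau\,\mathbb E\operatorname{tr}\kappa .\tag{15}$$

**Step 2: The derivative of the entropy.** The density $p_\tau(y|\Omega)$ is a mixture of Gaussians. Their covariances lie between $\eta\mathbf I/2$ and $2\eta\mathbf I$, and their centers have all moments. Thus $\log p_\tau$ and its derivatives grow at most polynomially. We may differentiate under the integral and integrate by parts, which gives

$$\frac{dh_\tau}{d\tau}=-\eta\,\mathbb E_\tau\big\langle\kappa,\nabla_{y_1}\nabla_{y_2}^T\log p_\tau(Y|\Omega)\big\rangle .$$

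Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product. With $\rho=\eta^{-1/2}\mathbf C_\tau^{-1}B$, the Hessian of the mixture is

$$\nabla^2\log p_\tau(Y|\Omega)=\operatorname{Cov}_\tau(\rho|Y,\Omega)-\eta^{-1}\mathbb E_\tau[\mathbf C_\tau^{-1}|Y,\Omega].$$

The off-diagonal block of the last term has operator norm $O(\tau/\eta)$.

Put $N=Y-S$. Under $\mathbb P_0$, the law of $B$ given $(S,Y,\Omega)$ is $\mathcal N(\sqrt\eta N,(1-\eta)\mathbf I)$. By (14), the chain rule and (T1), under $\mathbb P_\tau$ we can write

$$\rho=N+\sqrt{(1-\eta)/\eta}\;B^*+r,\qquad \mathbb E_\tau|r|^2=O(\tau^2m/\eta),$$

where $B^*$ is standard Gaussian and independent of $(S,Y,\Omega)$. The first two terms have second moment $O(m/\eta)$. By the Cauchy–Schwarz inequality, $\operatorname{Cov}_\tau(\rho|Y,\Omega)$ differs from $\operatorname{Cov}_\tau(N|Y,\Omega)+\frac{1-\eta}\eta\mathbf I$ by $O(\tau m/\eta)$ in expected trace norm. Hence

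$$\frac{dh_\tau}{d\tau}=-\eta\,\mathbb E_\tau\big\langle\kappa,\operatorname{Cov}_\tau(N_1,N_2|Y,\Omega)\big\rangle+O(\tau m).$$

Apply the mean value theorem on $[0,\eta^2]$, together with (15). Since $\zeta/\eta^3=\eta$, some $\tau$ satisfies

$$\mathbb E_\tau\big\langle\kappa,\operatorname{Cov}_\tau(N_1,N_2|Y,\Omega)\big\rangle\ge w\,\mathbb E\operatorname{tr}\kappa-O(\eta m).\tag{16}$$

We work under this $\mathbb P_\tau$ from now on.

**Step 3: A posterior sample.** Draw $S'$ from the law of $S$ given $(Y,\Omega)$, conditionally independently of $(S,T)$. Then $(S',Y,\Omega)$ has the law of $(S,Y,\Omega)$. Define $N'=Y-S'$, and define $\xi_i'$ from $S'$. Put

$$\tilde\xi_i=\xi_i'-\mathbb E[\xi_i'|\mathcal Y_i],\qquad e_1=\tilde\xi_1+wN_2',\qquad e_2=\tilde\xi_2+wN_1'.$$

Each $e_i-N_i'$ is a function of $(Y,\Omega)$. So the covariance in (16) equals $\operatorname{Cov}(e_1,e_2|Y,\Omega,T)$. By the Cauchy–Schwarz inequality, the left side of (16) is at most $(\mathbb E|\Phi_1e_1|^2\,\mathbb E|\Phi_2e_2|^2)^{1/2}$. By symmetry, (13) will follow from

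$$\mathbb E|\Phi_1e_1|^2=m+o(m).\tag{17}$$

Under $\mathbb P_0$, the pair $(T_1,Y_1)$ is independent of $Y_2$ given $(S,\Omega)$. Thus (12) and (14) give

$$I(T_1;Y_2,S'|\mathcal Y_1)=I(T_1;Y_2|\mathcal Y_1)\le I(T_1;S|\mathcal Y_1)+I(T_1,Y_1;Y_2|S,\Omega)=o(m).\tag{18}$$

The vector $N_2'$ is standard Gaussian, and $I(N_2';S',\mathcal Y_1)=o(m)$ by (14). With (18), this gives $I(N_2';S',\mathcal Y_1,T_1)=o(m)$. By (T1), $N_2'$ is within mean square distance $o(m)$ of a standard Gaussian vector independent of $(S',\mathcal Y_1,T_1)$. Therefore

$$\mathbb E|\Phi_1e_1|^2=\mathbb E|\Phi_1\tilde\xi_1|^2+w^2\,\mathbb E\operatorname{tr}\Phi_1^2+o(m).$$

Let $\bar\Phi=M_1(\mathcal Y_1)^{-1/2}$. With $\bar\Phi$ in place of $\Phi_1$, the two main terms sum to exactly $m$. It remains to prove that

$$\mathbb E\|\Phi_1^2-\bar\Phi^2\|_1=o(m),\qquad \mathbb E|(\Phi_1-\bar\Phi)\tilde\xi_1|^2=o(m).\tag{19}$$

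**Step 4: Stability of the covariance.** Let $\mathbf R=\bar\Phi M_1(\mathcal F_1)\bar\Phi$, with eigenvalues $\lambda_j$. The law of total covariance gives $\mathbb E\operatorname{tr}\mathbf R\le m$, and (12) gives $\mathbb E\log\det\mathbf R=o(m)$. Hence

$$\mathbb E\sum_j(\lambda_j-1-\log\lambda_j)=o(m).$$

For a fixed $\theta\in(0,\frac12)$, the expected number of eigenvalues outside $[1-\theta,1+\theta]$ is thus $o(m)$. The matrix $\Phi_1^2-\bar\Phi^2=\bar\Phi(\mathbf R^{-1}-\mathbf I)\bar\Phi$ has norm at most $w^{-2}$. It is the sum of a matrix of norm at most $2\theta w^{-2}$ and a matrix of expected rank $o(m)$. As $\theta$ is arbitrary, the first claim in (19) follows. By (T4), we also get $\mathbb E\|\Phi_1-\bar\Phi\|_F^2=o(m)$.

**Step 5: Stability of the mean.** We first show that any $\mathcal E$ with $I(\mathcal E;S'|\mathcal Y_1)=o(m)$ satisfies

$$\mathbb E\big|\mathbb E[S'|\mathcal Y_1,\mathcal E]-\mathbb E[S'|\mathcal Y_1]\big|^2=o(m).\tag{20}$$

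Let $O=\sqrt tS'+Z_0$. Data processing, (T3) and monotonicity of the mmse give

$$\begin{aligned}I(\mathcal E;S'|\mathcal Y_1)&\ge I(\mathcal E;O|\mathcal Y_1)=I(S';O|\mathcal Y_1)-I(S';O|\mathcal Y_1,\mathcal E)\\&\ge\tfrac t2\big[\operatorname{mmse}(S|Y_1,\Omega_{\epsilon+t})-\operatorname{mmse}(S'|\mathcal Y_1,\mathcal E)\big].\end{aligned}$$

Let $t\to0$ so slowly that the left side is $o(tm)$. By Lemma 1, the first mmse equals $\operatorname{mmse}(S'|\mathcal Y_1)-o(m)$. This proves (20).

Fix $\theta>0$. Let $\Pi$ project onto the eigenvectors of $\Phi_1-\bar\Phi$ whose eigenvalues exceed $\theta$ in modulus. It is a function of $(\mathcal Y_1,T_1)$, and its expected rank $\bar r$ is $o(m)$ by Step 4. Take $\mathcal E=(T_1,\Pi(\tilde\xi_1+Z_0))$. By (18), the Gaussian entropy bound and Jensen's inequality,

$$I(\mathcal E;S'|\mathcal Y_1)\le o(m)+\tfrac{\bar r}2\log\big(1+\mathbb E|\tilde\xi_1|^2/\bar r\big)=o(m).$$

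The second component of $\mathcal E$ estimates $\tilde\xi_1$ with mean square error $\mathbb E|\tilde\xi_1|^2-\mathbb E|\Pi\tilde\xi_1|^2+\bar r$. By (20), this error is at least $\mathbb E|\tilde\xi_1|^2-o(m)$. Hence $\mathbb E|\Pi\tilde\xi_1|^2=o(m)$, and

$$\mathbb E|(\Phi_1-\bar\Phi)\tilde\xi_1|^2\le O(\theta^2m)+o(m).$$

As $\theta$ is arbitrary, (19) holds. This proves (17), and with it (13). ∎

## Appendix C: Proof of Lemma 3

The inputs are good because $I(S;Y)\ge I(S;V)$. Note also that $d_i=\mathsf{EP}(N_i|S,V_i)$.

**Step 1: A variational bound.** Let $\phi$ be the standard Gaussian density, and put $\Lambda(y,s)=\log\gamma(y)-\log\phi(y-s)$. Let $\gamma_V$ be the law that $V$ would have if $Y$ had law $\gamma$. Then $d\gamma_V/dP_{V|S}=\mathbb E[e^{\Lambda(Y,S)}|S,V]$.

Let $\mathcal G$ be any collection of variables that includes $(S,V)$, and let $Y'$ be a random vector with finite second moment. Jensen's inequality and the Gibbs variational principle give

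$$I(S;V)\le-\mathbb E\log\mathbb E[e^{\Lambda(Y,S)}|S,V]\le-\mathbb E\log\mathbb E[e^{\Lambda(Y,S)}|\mathcal G]\le-\mathbb E\Lambda(Y',S)+\mathrm{cost},$$

where $\mathrm{cost}=\mathbb E\,D(P_{Y'|\mathcal G}\|P_{Y|\mathcal G})$. By (3), $-\mathbb E\Lambda(Y,S)\le\frac m2C_{BC}$.

Apart from terms that involve only one of $y_1,y_2,s$, we have $\Lambda=w\,y_1\cdot y_2-s_1\cdot y_1-s_2\cdot y_2$. So, if each $Y_i'$ has the law of $Y_i$,

$$\tfrac m2\Delta\ge w\,\mathbb E[Y_1'\cdot Y_2'-Y_1\cdot Y_2]-\sum_i\mathbb E\,(Y_i'-Y_i)\cdot S_i-\mathrm{cost}.\tag{21}$$

**Step 2: A rough estimate.** Let $O=\frac w2N_1+Z_0$ and $J=I(N_1;O|S,V_1)$, so that $\mathsf{EP}(O|S,V_1)=e^{2J/m}$. Given $(S,V_1)$, use (T2) to couple a copy $O'$ of $O$ with the standard Gaussian vector $N_2$. Then

$$\mathbb E\,O'\cdot N_2\ge me^{J/m}\ge m+J .$$

Draw $N_1'$ from the law of $N_1$ given $(S,V_1,O=O')$. The vector $O'-\frac w2N_1'$ is standard Gaussian, so its expected inner product with $N_2$ is at most $m$. Hence $w\,\mathbb E\,N_1'\cdot N_2\ge2J$.

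Apply (21) with $\mathcal G=(S,V,Y_2)$ and $Y'=(S_1+N_1',Y_2)$. The cost is at most $J$ by data processing, so $J\le m\Delta/2$. The conditional entropy power inequality gives $J\ge\frac m2\log(1+w^2d_1/4)$. Using symmetry, we obtain

$$d_1,d_2=O(\Delta).\tag{22}$$

Now split the noise with $\eta=\Delta^{3/4}$. Given $S$, the vector $T_i$ is an observation of $N_i$ at SNR $(1-\eta)/\eta$. The concavity in (T3) and the bound on $J$ give $I(N_i;T_i|S,V_i)=O(m\Delta/\eta)=o(m)$. Since $S-T_i-(Y_i,V_i)$ is a Markov chain,

$$\mathsf{EP}(Y_i|T_i,V_i)=\mathsf{EP}(N_i|S,T_i,V_i)\ge(1-o(1))\,d_i .\tag{23}$$

**Step 3: A weak observation of the unknown direction.** Put $v_1=wT_2-S_1$, $v_2=wT_1-S_2$ and $t_i=\mu_id_i$. Define

$$O_i=\sqrt{t_i}\,\Phi_iv_i+Z_0,\qquad \hat v_i=\mathbb E[v_i|\mathcal F_i,O_i].$$

We treat $i=1$. Since $v_1=\xi_1+w\sqrt{1-\eta}\,N_2^\circ$, we have $\operatorname{Cov}(v_1|\mathcal F_1)\preceq M_1(\mathcal F_1)$. Therefore

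$$I(v_1;O_1|\mathcal F_1)\le mt_1/2 .\tag{24}$$

We can realize $O_1$ as $(O^a+O^b)/\sqrt2$, where

$$O^a=\sqrt{2t_1}\,\Phi_1\xi_1+Z_0,\qquad O^b=w\sqrt{2t_1(1-\eta)}\,\Phi_1N_2^\circ+Z_0$$

have independent noises. The vectors $\xi_1$ and $N_2^\circ$ remain independent given $(\mathcal F_1,O^a,O^b)$. As $\|\Phi_1\|\le1/w$,

$$\operatorname{Cov}(v_1|\mathcal F_1,O^a,O^b)\succeq\frac{1-\eta}{1+2t_1}\,M_1(\mathcal F_1,O^a).$$

The observation $(\mathcal F_1,O^a)$ of $S$ is a degraded version of $(Y_1,\Omega_t)$ for some $t=\epsilon+O(\eta+t_1)$. Indeed, once $\mathcal F_1$ has been simulated, $O^a$ can be obtained from a further increment of $\Omega$ by a linear map and added noise. Lemma 1 and the concavity of $\log\det$ give

$$\mathbb E\log\det\operatorname{Cov}(v_1|\mathcal F_1,O_1)\ge m\log\mu_1-o(m).$$

Given $\mathcal F_1$, the map $O_1\mapsto\hat v_1$ has Jacobian $\sqrt{t_1}\operatorname{Cov}(v_1|\mathcal F_1,O_1)\Phi_1$. It is injective, because $\Phi_1\hat v_1$ is the gradient of a strictly convex function of $O_1$. We have $\mathsf{EP}(O_1|\mathcal F_1)\ge1$, and $\mathbb E\log\det\Phi_1=-\frac m2\log\mu_1+o(m)$ by (12). The change of variables formula yields

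$$\mathsf{EP}(\hat v_1|\mathcal F_1)\ge(1-o(1))\,t_1\mu_1 .\tag{25}$$

**Step 4: Moving both observations.** Take $\mathcal G=(S,T,\Omega,V)$, so that $P_{Y|\mathcal G}=P_{Y_1|T_1,V_1}\times P_{Y_2|T_2,V_2}$. Note that $V_i$ is independent of $(v_i,O_i)$ given $\mathcal F_i$.

Given $(\mathcal F_i,V_i)$, couple $P_{Y_i|T_i,V_i}$ with the law of $\hat v_i$ as in (T2). Generate $Y_i'$ from $\hat v_i$ through this coupling, using independent randomness for $i=1,2$. Then $(\mathcal F_i,V_i,Y_i')$ has the law of $(\mathcal F_i,V_i,Y_i)$, and $Y_1',Y_2'$ are independent given $\mathcal G$. By data processing, (24) and (22),

$$\mathrm{cost}=\sum_iI(Y_i';\mathcal G|\mathcal F_i,V_i)\le\sum_iI(O_i;v_i|\mathcal F_i)\le\frac m2\sum_i\mu_id_i=O(m\Delta).$$

Write $Y_i'=T_i+\sqrt\eta B_i'$. The true vectors $B_1,B_2$ are independent of each other and of $(S,T)$. So (21) becomes

$$\tfrac m2\Delta\ge\sum_i\mathbb E\,(Y_i'-T_i)\cdot v_i+w\eta\,\mathbb E\,B_1'\cdot B_2'-\mathrm{cost}.$$

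The vector $Y_i'-T_i$ has mean zero given $\mathcal F_i$, and it is independent of $v_i$ given $(\mathcal F_i,O_i)$. By (T2), (23) and (25),

$$\mathbb E\,(Y_i'-T_i)\cdot v_i=\mathbb E\,(Y_i'-T_i)\cdot(\hat v_i-\mathbb E[\hat v_i|\mathcal F_i])\ge(1-o(1))\,m\sqrt{d_it_i\mu_i}=(1-o(1))\,m\mu_id_i .$$

The divergence of the law of $(B_1',B_2')$ from the standard Gaussian law is at most the cost. By (T1), $|\mathbb E\,B_1'\cdot B_2'|=O(m\sqrt\Delta)$, so the cross term is $O(m\Delta^{5/4})$. Altogether,

$$\tfrac m2\Delta\ge\big(\tfrac12-o(1)\big)\,m\sum_i\mu_id_i-O(m\Delta^{5/4}),$$

which proves the lemma. ∎
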